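\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}

\title{\bf Simultaneous-over-dimension approximation for two-sample location tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karmakar, Chowdhury, Dutta and Genton showed that a kernel-based two-sample statistic is close in law to a weighted sum of chi-square variables, uniformly in the dimension $p$. Their theorem treats one dimension at a time, so it does not apply when $p$ is chosen after seeing the data. We move the supremum over $p$ inside the probability. The whole sequence of standardized statistics is coupled with a sequence of Gaussian quadratic forms, so that the largest discrepancy tends to zero at a polynomial rate in the sample size $n$. No factor model and no condition on eigenvalues are needed. For nested sets of variables with $\nu>2$ moments, the coupling covers all $p\le \exp(n^\theta)$ whenever $\theta<\min\{1,\nu/2-1\}$, and this exponent is optimal. With a logarithmic weight of optimal power, it covers all $p\in\mathbb N$. For spatial signs and normal scale mixtures, every $\theta<1$ is allowed without moment assumptions. A multiplier bootstrap reproduces the joint law, which yields tests that remain valid under any data-driven choice of the dimension.
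\end{abstract}

\section{Introduction}

Many experiments record far more variables than subjects, and a large body of work deals with comparing the centers of two such samples (see, e.g., \cite{BS,CQ}). Null approximations are usually derived either for a fixed dimension $p$, or along a sequence on which $p$ grows with the sample size $n$. Karmakar, Chowdhury, Dutta and Genton \cite{KCDG} avoided the choice between these regimes. They considered a statistic built from a vector-valued kernel, such as the difference or the spatial sign. Their main result (Theorem 9 of \cite{KCDG}) says that the centered and scaled statistic $T_{n,p,0}/s_p$ is close in law to a weighted chi-square variable $\zeta_p$, uniformly in $p$. It assumes a fourth-moment factor model and one of two conditions on eigenvalues.

That uniformity is a property of the marginal laws. Often, however, the variables are ordered (by time, by frequency, or by their rank in an earlier study), and the analyst decides how many to use after inspecting the results. Such a decision involves the joint behavior of the statistics in all the dimensions that were inspected.

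In this work, we construct the variables $\zeta_p$ on the same probability space as the data, in such a way that
\begin{equation}\label{eq:intro}
\E\max_{p\le\bar p}\left|\frac{T_{n,p,0}}{s_p}-\zeta_p\right|\le Cn^{-\kappa}
\end{equation}
for some $\kappa>0$. The general result, Theorem \ref{thm:main}, holds for arbitrary kernels under a moment and covering condition. It contains the uniform convergence of \cite{KCDG}, under weaker assumptions, as the case of a single dimension. For nested sets of variables with $\nu$ moments, it gives \eqref{eq:intro} for $\log\bar p\le n^\theta$ and every $\theta<\min\{1,\nu/2-1\}$. We show that no larger exponent is possible. Thus four moments suffice to reach $\bar p=\exp(n^{1-\epsilon})$, while even bounded data do not allow $\bar p=\exp(n^{1+\epsilon})$.

For a single dimension, it is known that eigenvalue conditions can be dispensed with. Wang and Xu \cite{WX} proved this for the difference kernel, and Huang, Liu, Duncan and Gandy \cite{HLDG} did so for general U-statistics of degree two, with a dimension-free rate. Related results concern lower bounds \cite{HO}, norms of Hilbert-valued U-statistics \cite{CD} and spatial signs \cite{FW}. For many statistics at once, the closest work that we know is by Cai and Hu \cite{CH}, who approximate the law of a maximum of canonical U-statistics by that of a maximum of Gaussian quadratic forms. Limit theorems for fixed classes of kernels go back to \cite{NP,AG}, and a strong approximation for vector U-statistics of polynomially growing dimension is given in \cite{LCH}. Maximizing a sum of squares over the number of its terms is the idea of the adaptive Neyman test \cite{Fan,FL}.

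The main tool is a Gaussian coupling, in the maximum norm, for a sum of $m$ independent vectors with nearly $m$ coordinates. It uses the martingale embedding method of Eldan, Mikulincer and Zhai \cite{EMZ}, together with the matrix Chernoff inequality. We pass from sums to quadratic statistics by a blockwise Lindeberg replacement, and from finitely many dimensions to all of them by chaining.

Section \ref{sec:theory} states the coupling results. Section \ref{sec:tests} applies them to two-sample tests and describes the bootstrap. Section \ref{sec:compare} shows that the ranges are optimal and compares them with earlier work, and Section \ref{sec:concl} lists open questions. The results of Sections \ref{sec:tests} and \ref{sec:compare} are proved in the Appendix, and those of Section \ref{sec:theory} in the Supplementary Material that follows it.

\section{Simultaneous-over-dimension theoretical results}\label{sec:theory}

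We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_q$ for the $L_q$ norm of a random variable, and $\preceq$ for the semidefinite order. Throughout, $\nu>2$ and
$$\theta_\nu=\min\{1,\ \nu/2-1\}.$$
Except in Theorem \ref{thm:sharp}, $\theta$ is a fixed number in $(0,\theta_\nu)$. The positive constants $C,c,\kappa$ may change from line to line. They depend only on the fixed parameters in the hypotheses, and never on sample sizes or dimensions. Bounds involving $\kappa$ are asserted for sample sizes larger than such a constant.

\begin{definition}
For random families $\xi=(\xi_p)$ and $\eta=(\eta_p)$ indexed by the same countable set, let
$$\W(\xi,\eta)=\inf\E\sup_p|\xi_p-\eta_p|,$$
where the infimum is over all couplings. We write $\W^*(\xi,\eta)$ when the law of $\xi$ is replaced by its conditional law given the data.
\end{definition}

This is the Wasserstein distance for the supremum norm. It satisfies the triangle inequality. By tightness of the set of couplings, the infimum is attained, and $\W$ is the supremum of its values over finite sets of indices. For a finite index set, $\W(\xi,\eta)$ is the supremum of $|\E\varphi(\xi)-\E\varphi(\eta)|$ over functions $\varphi$ that are $1$-Lipschitz for the maximum norm.

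We begin with a maximal inequality. Its proof combines standard arguments from \cite{dG} and \cite{CCK}.

\begin{lemma}\label{lem:max}
Let $1\le r\le4$, and let $\xi^{(l)}_i$, $l\le r$, $i\le m$, be independent. For $j\le N$ and $\mathbf i\in\{1,\dots,m\}^r$, let $k_{j,\mathbf i}$ be a function of $(\xi^{(1)}_{i_1},\dots,\xi^{(r)}_{i_r})$ with values in $\R$, or in a space $L_\nu(\mu)$, whose norm is written $|\cdot|$. Suppose that $k_{j,\mathbf i}$ has mean zero in each argument when the others are fixed, and that $\E|k_{j,\mathbf i}|^\nu\le a^\nu$. Then
$$\Big\|\max_{j\le N}\Big|\sum_{\mathbf i}k_{j,\mathbf i}\Big|\Big\|_\nu\le Ca\,m^{r/2}\log^3(2N)\left\{1+(Nm^{1-\nu/2})^{1/\nu}\right\}.$$
\end{lemma}

Next, let $\xi_1,\dots,\xi_m$ be independent centered vectors in $\R^N$, which play the role of the data. Put $S=\sum_i\xi_i$ and $\Sigma=\Var(S)$, and let $G\sim\cN(0,\Sigma)$. Put $S^*=\sum_i\varepsilon_i\xi_i$. Here and below, the multipliers $\varepsilon_i$ are independent standard normal variables, independent of the data.

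\begin{theorem}[Coupling in the maximum norm]\label{thm:bounded}
Suppose that $\|\xi_i\|\le\rho\le1$ for all $i$ and $\Sigma_{jj}\le1$ for all $j$. Then
$$\W(S,G)+\E\W^*(S^*,G)\le C\rho^{1/2}\log^{3/2}(2mN).$$
\end{theorem}

\begin{corollary}\label{cor:linear}
Suppose that $\|\xi_{ij}\|_\nu\le m^{-1/2}$ for all $i,j$, and that $N\le m^\theta$. Then
$$\W(S,G)+\E\W^*(S^*,G)\le Cm^{-\kappa}.$$
\end{corollary}

\begin{remark}
If the coordinates are bounded by $m^{-1/2}$, then Theorem \ref{thm:bounded} needs only that $N/m$ be small, up to logarithms. The Euclidean bound of \cite{EMZ} and the maximum-norm form of Yurinskii's coupling (see \cite{BCCF}) need $N/\sqrt m$ to be small. This gain is what leads to the optimal exponent when $\nu>3$.
\end{remark}

The last result of this section treats many quadratic statistics jointly. Let $Z_i=(Z_{i,1},\dots,Z_{i,N})$, $i\le n$, be independent, centered and square integrable, with at most two distinct laws. The component $Z_{i,j}$ is a vector of arbitrary finite dimension, which may depend on $j$. Let $(G_1,\dots,G_N)$ be centered Gaussian with the covariance of $\sum_iZ_i$, and define
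$$U_j=\sum_{i\ne i'}Z_{i,j}^\top Z_{i',j},\qquad U_j^*=\sum_{i\ne i'}\varepsilon_i\varepsilon_{i'}Z_{i,j}^\top Z_{i',j},\qquad Q_j=\|G_j\|^2-\E\|G_j\|^2 .$$

\begin{theorem}[Joint coupling of quadratic statistics]\label{thm:quad}
Let $(Z_i')$ be an independent copy of $(Z_i)$. Suppose that $\|Z_{i,j}^\top Z'_{i',j}\|_\nu\le1/n$ for all $i,i',j$, and that $N\le n^\theta$. Then
$$\W(U,Q)+\E\W^*(U^*,Q)\le Cn^{-\kappa}.$$
\end{theorem}

\section{Two-sample location tests}\label{sec:tests}

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent i.i.d.\ samples, and put $n=n_1+n_2$. An observation contains all recorded variables, and may be an infinite sequence. For each $p$ in a set $\cP\subseteq\mathbb N$, let $h_p(x,y)$ be a square integrable kernel with values in $\R^p$. The laws, the kernels and $\cP$ may all depend on $n$. With $\delta_p=\E h_p(X_1,Y_1)$, the hypothesis in dimension $p$ is $\mathrm H_{0,p}:\delta_p=0$. The statistic of \cite{KCDG} is
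\begin{equation}\label{eq:T}
T_{n,p}=\frac1{nn_1n_2}\sum_{i\ne i'}\sum_{j\ne j'}h_p(X_i,Y_j)^\top h_p(X_{i'},Y_{j'}).
\end{equation}
Let $T_{n,p,0}$ be the same expression with $h_{p,0}=h_p-\delta_p$ in place of $h_p$. The two agree under $\mathrm H_{0,p}$. Define
$$f_p(x)=\E h_{p,0}(x,Y_1),\qquad g_p(y)=\E h_{p,0}(X_1,y),\qquad \bar h_p(x,y)=h_{p,0}(x,y)-f_p(x)-g_p(y).$$
Let $(G_p)_{p\in\cP}$ be centered and jointly Gaussian, with
$$\E G_pG_{p'}^\top=\frac{n_2}n\E f_p(X_1)f_{p'}(X_1)^\top+\frac{n_1}n\E g_p(Y_1)g_{p'}(Y_1)^\top .$$
Put $\Sigma_p=\Var(G_p)$ and $s_p=\sqrt{2\,\tr(\Sigma_p^2)}$, which we assume to be positive. Finally, put
$$\zeta_p=\frac{\|G_p\|^2-\tr(\Sigma_p)}{s_p},\qquad k_p=\frac{h_{p,0}(X_1,Y_1)^\top h_{p,0}(X_2,Y_2)}{s_p}.$$
Each $\zeta_p$ is a standardized weighted sum of $\chi^2_1$ variables, whose weights are the eigenvalues of $\Sigma_p$. We use the following conditions.

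\begin{enumerate}[label=(D\arabic*)]
\item\label{D1} $\min\{n_1,n_2\}\ge\tau_0n$ for a constant $\tau_0>0$.
\item\label{D2} There are constants $K\ge1$ and $0\le d<\nu$, a number $A\ge1$ and weights $w_p\ge1$ with the following properties. First, $\|k_p/w_p\|_\nu\le K$ for all $p\in\cP$. Second, for each $\epsilon\in(0,1]$, some subset of $\{k_p/w_p:p\in\cP\}$ with at most $A\epsilon^{-d}$ elements is a $K\epsilon$-net of this set in $L_\nu$.
\end{enumerate}

The weights are equal to one unless stated otherwise. The number $A$ counts the essentially different statistics in the family. It is not treated as a constant, and in the main examples it has order $\log(\max\cP)$.

\begin{theorem}\label{thm:main}
Suppose that \ref{D1} and \ref{D2} hold with $A\le n^\theta$. Then the family $(\zeta_p)_{p\in\cP}$ can be constructed on an extension of the probability space of the data so that
$$\E\sup_{p\in\cP}\frac1{w_p}\left|\frac{T_{n,p,0}}{s_p}-\zeta_p\right|\le Cn^{-\kappa}.$$
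The constants depend only on $\nu,d,K,\theta$ and $\tau_0$.
\end{theorem}

We now verify \ref{D2} in three settings, assuming \ref{D1} in each. The first is that of \cite{KCDG}.

\begin{corollary}\label{cor:source}
Suppose that, for a constant $K_0$ and all $p$ and $u\in\R^p$,
\begin{equation}\label{eq:sourcecond}
\E\|\bar h_p(X_1,Y_1)\|^4\le K_0s_p^2,\qquad \|u^\top f_p\|_4\le K_0\|u^\top f_p\|_2,\qquad \|u^\top g_p\|_4\le K_0\|u^\top g_p\|_2 .
\end{equation}
Then, for every $\theta<1$, the conclusion of Theorem \ref{thm:main} holds for any set $\cP$ of at most $n^\theta$ dimensions. In particular, $\sup_{p}\W(T_{n,p,0}/s_p,\zeta_p)\le Cn^{-\kappa}$.
\end{corollary}

\begin{remark}
The first inequality in \eqref{eq:sourcecond} is the first half of condition (C2) in \cite{KCDG}, and the other two follow from the factor model (C3) there. Since the $\zeta_p$ are tight, the last assertion gives the uniform convergence in Theorem 9(c) of \cite{KCDG}, without the eigenvalue conditions (C4) and (C5). That paper uses $\tau=\lim n_1/n$ in place of $n_1/n$. This multiplies every eigenvalue of $\Sigma_p$ by $1+o(1)$, and so changes $\zeta_p$ by $o(1)$ in $L_2$, uniformly in $p$.
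\end{remark}

In the second setting, $h_p=(h^{(1)},\dots,h^{(p)})^\top$ consists of the first $p$ terms of one sequence of real kernels. We then call the kernels \emph{nested}. Coordinatewise differences and coordinatewise signs are examples. For a finite interval $I$ of integers, let $\Sigma_I$ be the corresponding principal submatrix of $\Sigma_p$, for any $p\ge\max I$. Write $h_0^{(r)}$ for the centered version of $h^{(r)}$.

\begin{enumerate}[label=(D\arabic*)]\setcounter{enumi}{2}
\item\label{D3} The kernels are nested, and there is a constant $K_0$ such that, for every finite interval $I$,
$$\Big\|\sum_{r\in I}h_0^{(r)}(X_1,Y_1)\,h_0^{(r)}(X_2,Y_2)\Big\|_\nu\le K_0\|\Sigma_I\|_F .$$
\end{enumerate}

For the difference kernel, \ref{D3} holds with $\nu=4$ under the factor model of \cite{KCDG}. Indeed, $\bar h_p=0$, and the proof of Corollary \ref{cor:source} applies to every subvector.

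\begin{corollary}\label{cor:nested}
Suppose that \ref{D3} holds.
\begin{enumerate}[label=(\alph*)]
\item If $\log(s_{\bar p}/s_1)\le n^\theta$, then \eqref{eq:intro} holds. In particular, it holds if $\log\bar p\le n^\theta$ and the diagonal entries of $\Sigma_{\bar p}$ lie in $[1/K_0,K_0]$.
\item For every $\gamma>1/\nu$, there is a coupling such that
$$\E\sup_{p\in\mathbb N}\frac{|T_{n,p,0}/s_p-\zeta_p|}{\{1+\log(s_p^2/s_1^2)\}^{\gamma}}\le Cn^{-\kappa}.$$
\end{enumerate}
\end{corollary}

The third setting is the spatial sign kernel $h_p(x,y)=(x_{[p]}-y_{[p]})/\|x_{[p]}-y_{[p]}\|$, where $x_{[p]}$ denotes the first $p$ coordinates of $x$. These kernels are not nested.

\begin{corollary}\label{cor:sign}
Let $X_1=\mu+R_1\Gamma_1$ and $Y_1=\mu+R_2\Gamma_2$, where $R_1,R_2,\Gamma_1,\Gamma_2$ are independent. Here $R_1,R_2$ are arbitrary positive random variables, and $\Gamma_1,\Gamma_2$ are centered Gaussian sequences with a common covariance $\Omega$. Suppose that the diagonal entries of $\Omega$ are at most $K_0$, and that the eigenvalues of its leading submatrices $\Omega_p$ are at least $1/K_0$. Then \eqref{eq:intro} holds for the spatial sign kernel whenever $\log\bar p\le n^\theta$ with $\theta<1$.
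\end{corollary}

No upper bound on the eigenvalues is needed. The corollary covers all nine null models simulated in \cite{KCDG}, including the Cauchy law with equi-correlation.

To carry out a test, we must estimate the joint law of the $\zeta_p$. We extend to general kernels the pairing of observations used by Wang and Xu \cite{WX}. Let $m_l=\lfloor n_l/2\rfloor$ and $m=m_1+m_2$. Put $c_1=\{n_2m/(nm_2)\}^{1/2}$ and $c_2=\{n_1m/(nm_1)\}^{1/2}$. Draw multipliers $\varepsilon_a$, $a\le m_1$, and $\varepsilon'_b$, $b\le m_2$, and use the same ones for every $p$. Define
\begin{align*}
h_p^*(a,b)&=\frac1{2\sqrt2}\sum_{u,v\in\{0,1\}}\{c_1(-1)^u\varepsilon_a+c_2(-1)^v\varepsilon_b'\}\,h_p(X_{2a-u},Y_{2b-v}),\\
T_p^*&=\frac1{mm_1m_2}\sum_{a\ne a'}\sum_{b\ne b'}h_p^*(a,b)^\top h_p^*(a',b').
\end{align*}

\begin{lemma}\label{lem:boot}
Under the assumptions of Theorem \ref{thm:main}, whatever the values of the $\delta_p$,
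$$\E\W^*\big((T_p^*/(s_pw_p))_{p\in\cP},\ (\zeta_p/w_p)_{p\in\cP}\big)\le Cn^{-\kappa}.$$
\end{lemma}

Let $\cP$ be finite and fix $\alpha\in(0,1)$. Let $\hat s_p^2$ be the conditional second moment of $T_p^*$ given the data. Let $\hat c$ be the conditional $(1-\alpha)$-quantile of $\max_{p\in\cP}T_p^*/\hat s_p$, and put $\epsilon_n=1/\log n$. We reject $\mathrm H_{0,p}$ if $T_{n,p}/\hat s_p>\hat c+\epsilon_n$.

\begin{theorem}\label{thm:test}
Suppose that the assumptions of Theorem \ref{thm:main} hold, with $\cP$ finite and $w_p=1$. Put $\hat M=\max_{p\in\cP}T_{n,p,0}/\hat s_p$.
\begin{enumerate}[label=(\alph*)]
\item We have
$$\P(\hat M>\hat c+\epsilon_n)\le\alpha+Cn^{-\kappa},\qquad \P(\hat M>\hat c-\epsilon_n)\ge\alpha-Cn^{-\kappa}.$$
Hence the probability that some true hypothesis $\mathrm H_{0,p}$ is rejected is at most $\alpha+Cn^{-\kappa}$.
\item If $\max_{p\in\cP}n\|\delta_p\|^2/\{s_p\log(2A)\}\to\infty$, then the hypothesis at which this maximum is attained is rejected with probability tending to one.
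\end{enumerate}
\end{theorem}

By part (a), any rule for selecting $p$ from the data preserves the level. For nested kernels with variances as in Corollary \ref{cor:nested}(a), the factor $\log(2A)$ in part (b) has order $\log\log\bar p$. In comparison, Theorem 13(b)(ii) of \cite{KCDG} treats a preassigned $p$ and asks that $\|\delta_p\|^2/s_p$ stay away from zero.

\section{Comparison of ranges}\label{sec:compare}

The next theorem shows that neither exponent in Corollary \ref{cor:nested} can be improved. It concerns the difference kernel, with $n_1=n_2\ge2$ and two identical populations whose coordinates have unit variance. In both parts, \ref{D3} holds with a constant that does not depend on $n$.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}[label=(\alph*)]
\item Let $\theta>\theta_\nu$. There are such models, with $\log\bar p\le n^\theta$, in which every coupling satisfies
$$\max_{p\le\bar p}|T_{n,p,0}/s_p-\zeta_p|\longrightarrow\infty\quad\text{in probability}.$$
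If $\theta>1$, all coordinates may be taken to have values $\pm1$.
\item Let $0<\gamma<1/\nu$. There is such a model in which the supremum in Corollary \ref{cor:nested}(b) is almost surely infinite, for every $n$ and every coupling.
\end{enumerate}
\end{theorem}

There are two obstructions. When $\nu<4$, the first to appear is a single large observation. When $\nu>4$, it is that a discrete sample has too few possible values to follow a Gaussian path. Counting arguments of the latter kind are familiar for empirical processes (see \cite{Beck}).

One could also apply the result of Cai and Hu \cite{CH} to the quadratic parts of the $\bar p$ statistics. For sub-exponential kernels with sub-Gaussian leverage, their Proposition 2.3 approximates the law of the maximum in the L\'evy metric when $\log\bar p=o(n^{1/10})$. Corollary \ref{cor:nested} couples the entire path for $\log\bar p\le n^{1-\epsilon}$ under four moments. It exploits the nesting, which their result does not require. For unstructured families, their result allows many more statistics than Theorem \ref{thm:quad}, but it concerns only the maximum.

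\section{Conclusions}\label{sec:concl}

The chi-square approximation of kernel-based location statistics holds jointly over exponentially many dimensions, and we have found the exact exponent of that range for nested variables. The joint law can be estimated by a multiplier bootstrap, so the dimension may be selected from the data.

Some questions remain. We have not optimized $\kappa$, and the boundary case $\theta=\theta_\nu$ is open. Theorem \ref{thm:test} locates the correct cut-off within the margin $\epsilon_n$; removing the margin would require an anti-concentration bound for $\max_p\zeta_p$. For spatial signs, we have verified \ref{D2} only under equal locations. We have not studied finite-sample performance numerically.

\section*{Appendix: Proofs of mathematical results}

We use two standard facts (see \cite{dG}). The first is hypercontractivity. A polynomial $V$ of degree at most $r$ in independent Gaussian or Rademacher variables satisfies $\|V\|_q\le(q-1)^{r/2}\|V\|_2$ for $q\ge2$, and therefore also $\|V\|_2\le C_r\|V\|_1$. Taking $q$ of order $\log(2N)$ shows that polynomials of degree two satisfy
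\begin{equation}\label{eq:chaosmax}
\E\max_{j\le N}|V_j|\le C\log(2N)\max_{j\le N}\|V_j\|_2 .
\end{equation}
The second is decoupling. If $I$ is a uniformly chosen subset of the indices, then
\begin{equation}\label{eq:split}
\sum_{i\ne i'}a_{ii'}=4\,\E_I\sum_{i\in I,\ i'\notin I}a_{ii'} .
\end{equation}
By Jensen's inequality, Lemma \ref{lem:max} therefore also applies to sums over distinct indices from one sample. Missing terms are set equal to zero.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Decomposition.} Put $Z_{i,p}=\{n_2/(nn_1)\}^{1/2}f_p(X_i)$ for $i\le n_1$, and $Z_{n_1+j,p}=\{n_1/(nn_2)\}^{1/2}g_p(Y_j)$ for $j\le n_2$. The family $(\sum_iZ_{i,p})_p$ has the same covariances as $(G_p)_p$. Write $T_{n,p,0}=U_p+R_p$, where $U_p=\sum_{i\ne i'}Z_{i,p}^\top Z_{i',p}$. We abbreviate $f_p(X_i)$, $g_p(Y_j)$ and $\bar h_p(X_i,Y_j)$ to $f_i$, $g_j$ and $\bar h_{ij}$. Expanding \eqref{eq:T} gives
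\begin{align*}
nn_1n_2R_p={}&-n_2\sum_{i\ne i'}f_i^\top f_{i'}-n_1\sum_{j\ne j'}g_j^\top g_{j'}-2(n-1)\sum_{i,j}f_i^\top g_j\\
&+2(n_2-1)\sum_{i\ne i'}\sum_j\bar h_{ij}^\top f_{i'}+2(n_1-1)\sum_i\sum_{j\ne j'}\bar h_{ij}^\top g_{j'}+\sum_{i\ne i'}\sum_{j\ne j'}\bar h_{ij}^\top\bar h_{i'j'} .
\end{align*}
For a finite combination $k=\sum_pb_pk_p$, put $U(k)=\sum_pb_pU_p/s_p$, $R(k)=\sum_pb_pR_p/s_p$ and $\zeta(k)=\sum_pb_p\zeta_p$.

Each inner product in $U_p$ or $R_p$ is obtained from the function $s_pk_p$ by applying, in each of its four arguments, either the expectation or the identity minus the expectation. The corresponding term for $k$ is thus centered in each remaining argument and has $L_\nu$ norm at most $16\|k\|_\nu$. By \ref{D1}, the sums in $U_p$ have order two and coefficients $O(n^{-1})$. Those in $R_p$ have order two or three and coefficients $O(n^{-2})$, or order four and coefficient $O(n^{-3})$.

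For the Gaussian side, we use $\mathrm{Cov}(\|G_p\|^2,\|G_{p'}\|^2)=2\|\E G_pG_{p'}^\top\|_F^2$. With $Z'$ an independent copy of $Z$, it gives
$$\E\zeta(k)^2=2\sum_{i,i'}\E\Big(\sum_p\frac{b_p}{s_p}Z_{i,p}^\top Z'_{i',p}\Big)^2\le C\|k\|_2^2 .$$
Now take any $N$ combinations $k^{(j)}$ with $\|k^{(j)}\|_\nu\le a$. Lemma \ref{lem:max}, \eqref{eq:split} and \eqref{eq:chaosmax} yield
\begin{equation}\label{eq:basic}
\E\max_{j\le N}\Big\{|U(k^{(j)})|+\sqrt n\,|R(k^{(j)})|+|\zeta(k^{(j)})|\Big\}\le Ca\log^3(2N)\{1+(Nn^{1-\nu/2})^{1/\nu}\}.
\end{equation}

\textbf{Chaining.} For $l\ge0$, let $\cP_l$ index the net in \ref{D2} with $\epsilon=2^{-l}$. Link each point of $\cP_{l+1}$ to a nearest point of $\cP_l$. This gives at most $A2^{(l+1)d}$ differences, each of $L_\nu$ norm at most $K2^{-l}$. Choose $b>0$ with $\theta+bd<\theta_\nu$, and put $l_0=\lfloor b\log_2n\rfloor$.

Let $\mathcal F\subseteq\cP$ be finite, and let $l_1>l_0$. Send each $p\in\mathcal F$ to a nearest point of $\cP_{l_1}$, and follow the links from there to a point $\pi(p)\in\cP_{l_0}$. By \eqref{eq:basic}, the expected maximal error of the first step tends to zero as $l_1\to\infty$. We fix $l_1$ so that it is at most $1/n$. Let $V_p$ denote either $T_{n,p,0}/(s_pw_p)$ or $\zeta_p/w_p$. Since $A\le n^{\nu/2-1}$ and $d<\nu$, another application of \eqref{eq:basic} gives
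\begin{equation}\label{eq:chain}
\E\max_{p\in\mathcal F}|V_p-V_{\pi(p)}|\le\frac1n+C\sum_{l\ge l_0}(l+\log n)^3\,2^{-l(1-d/\nu)}\le Cn^{-\kappa}.
\end{equation}

\textbf{Coupling on the net.} The set $\cP_{l_0}$ has at most $n^{\theta+bd}$ points. By \eqref{eq:basic},
$$\E\max_{p\in\cP_{l_0}}|R_p|/(s_pw_p)\le Cn^{-1/2}\log^3n .$$
Also $\|Z_{i,p}^\top Z'_{i',p}\|_\nu\le Cs_pw_p/n$. Hence Theorem \ref{thm:quad}, with exponent $\theta+bd$, applies to the vectors $Z_{i,p}/(Cs_pw_p)^{1/2}$, $p\in\cP_{l_0}$. So the two families in the theorem, restricted to $\cP_{l_0}$, are within $\W$-distance $Cn^{-\kappa}$.

By \eqref{eq:chain} and the triangle inequality, the same bound holds on $\mathcal F$. It does not depend on $\mathcal F$, and so it holds on $\cP$. Finally, we draw $(\zeta_p)$ from its conditional law given the statistics under an optimal coupling. This realizes the coupling on an extension of the original space.
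\end{proof}

Chaining from $l=0$, and using only \eqref{eq:chaosmax} for each level, also gives
\begin{equation}\label{eq:supzeta}
\E\sup_{p\in\cP}|\zeta_p|/w_p\le C\log(2A).
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:source}]
Let $F$ and $F'$ be independent, each distributed as $f_p(X_1)$ or $g_p(Y_1)$. By \ref{D1}, their covariances $\Lambda$ and $\Lambda'$ satisfy $\Lambda,\Lambda'\preceq\Sigma_p/\tau_0$. Condition on $F'$ and use \eqref{eq:sourcecond}. Then write $F'^\top\Lambda F'$ as a sum of squares of linear forms, and use Minkowski's inequality and \eqref{eq:sourcecond} again. This gives
$$\|F^\top F'\|_4^2\le C\|F'^\top\Lambda F'\|_2\le C\,\tr(\Lambda\Lambda')\le Cs_p^2 .$$
Let $H,H'$ be copies of $\bar h_p(X_1,Y_1)$, independent of each other and of $F$. The largest eigenvalue of $\Lambda$ is at most $Cs_p$, so
$$\|F^\top H\|_4\le Cs_p^{1/2}(\E\|H\|^4)^{1/4}\le Cs_p,\qquad \|H^\top H'\|_4\le(\E\|H\|^4)^{1/2}\le Cs_p .$$
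Hence $\|k_p\|_4\le C$, and \ref{D2} holds with $\nu=4$, $d=0$ and $A=|\cP|$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nested}]
Put $t_p=\log(s_p^2/s_1^2)$, which is nondecreasing in $p$. Condition \ref{D3} gives $\|k_p\|_\nu\le K_0$. Let $p'<p$ and $I=(p',p]$. Then $2\|\Sigma_I\|_F^2\le s_p^2-s_{p'}^2$, and
$$k_p-k_{p'}=\frac{s_pk_p-s_{p'}k_{p'}}{s_p}-\Big(1-\frac{s_{p'}}{s_p}\Big)k_{p'} .$$
The numerator of the first term is the sum in \ref{D3}. Therefore
\begin{equation}\label{eq:clock}
\|k_p-k_{p'}\|_\nu\le2K_0(1-s_{p'}^2/s_p^2)^{1/2}\le2K_0(t_p-t_{p'})^{1/2}.
\end{equation}

\textbf{(a)} Divide $[0,t_{\bar p}]$ into intervals of length at most $\epsilon^2$, and choose one $t_p$ from each interval that contains one. This proves \ref{D2} with $d=2$ and $A=1+t_{\bar p}$. We apply Theorem \ref{thm:main} with a slightly larger $\theta$. Under the condition on the diagonal entries, $s_{\bar p}/s_1\le K_0^2\bar p$.

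\textbf{(b)} Increasing $\gamma$ weakens the claim, so assume that $1/\nu<\gamma<1/2$. Put $w_p=(1+t_p)^\gamma$. If $t_p$ and $t_{p'}$ lie in $[l-1,l)$, then \eqref{eq:clock} gives
$$\|k_p/w_p-k_{p'}/w_{p'}\|_\nu\le Cl^{-\gamma}|t_p-t_{p'}|^{1/2}.$$
These indices thus have a $C\epsilon$-net with at most $1+\epsilon^{-2}l^{-2\gamma}$ points. All indices with $l>\epsilon^{-1/\gamma}$ satisfy $\|k_p/w_p\|_\nu\le K_0\epsilon$, so one point suffices for them. Summing over $l\le\epsilon^{-1/\gamma}$ gives at most $C\epsilon^{-1/\gamma}$ points. Hence \ref{D2} holds on $\mathbb N$ with $d=1/\gamma<\nu$ and $A=C$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sign}]
Put $\rho_l=R_l/(R_1^2+R_2^2)^{1/2}$ and $D=\rho_1\Gamma_1-\rho_2\Gamma_2$. Then $D$ is centered Gaussian with covariance $\Omega$, and it is independent of $(R_1,R_2)$. We have $h_p(X_1,Y_1)=D_{[p]}/\|D_{[p]}\|$ for all $p$ at once, so $\delta_p=0$. Write $\sigma_p=\|\Omega_p\|_F$.

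We first bound $s_p$ from below. Since $\rho_1+\rho_2\ge1$, we may assume by symmetry that $\E\rho_1\ge1/2$. Let $e$ be a unit eigenvector of $\Omega_p$ with eigenvalue $\omega$. Put $z_1=e^\top\Gamma_{1,[p]}/\sqrt\omega$ and $z=e^\top D_{[p]}/\sqrt\omega$. Both are standard normal, and $\E(z_1\mid D_{[p]},R_1,R_2)=\rho_1z$. Hence
$$\|e^\top f_p\|_2\ge\E\big[z_1e^\top h_p(X_1,Y_1)\big]=\sqrt\omega\,\E\rho_1\,\E\frac{z^2}{\|D_{[p]}\|}\ge\frac{\sqrt\omega}{2\{\E z^2\|D_{[p]}\|^2\}^{1/2}}\ge\Big(\frac{\omega}{12K_0p}\Big)^{1/2}.$$
The third step is Jensen's inequality for the probability measure with density $z^2$. The last uses $\E z^2\|D_{[p]}\|^2\le3\,\tr(\Omega_p)$. Thus $e^\top\Sigma_pe\ge c\,\omega/p$. Summing squares over an eigenbasis gives $s_p\ge c\,\sigma_p/p$.

With $D'$ an independent copy of $D$, we can write $k_p=u_pa_pb_pb_p'$, where
$$u_p=\frac{\sigma_p}{ps_p}\le C,\qquad a_p=\frac{D_{[p]}^\top D'_{[p]}}{\sigma_p},\qquad b_p=\frac{\sqrt p}{\|D_{[p]}\|},\qquad b'_p=\frac{\sqrt p}{\|D'_{[p]}\|}.$$
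Let $72\le p'<p$. The argument for \eqref{eq:clock} and hypercontractivity give
$$\|a_p\|_{12}\le C,\qquad \|a_p-a_{p'}\|_{12}\le C\{\log(\sigma_p^2/\sigma_{p'}^2)\}^{1/2}.$$
The variable $K_0\|D_{[p]}\|^2$ dominates a $\chi^2_p$ variable, so $\|b_p\|_{36}\le C$. Minkowski's inequality gives $\|b_p^{-2}-b_{p'}^{-2}\|_{18}\le C(p-p')/p$. Since
$$|b_p-b_{p'}|^2\le|b_p^2-b_{p'}^2|=b_p^2b_{p'}^2|b_p^{-2}-b_{p'}^{-2}|,$$
H\"older's inequality gives $\|b_p-b_{p'}\|_{12}\le C\{\log(p/p')\}^{1/2}$. With $t_p=\log(p\sigma_p^2)$, we conclude that
$$\|a_pb_pb_p'\|_4\le C,\qquad \|a_pb_pb_p'-a_{p'}b_{p'}b'_{p'}\|_4\le C(t_p-t_{p'})^{1/2}.$$
Moreover $t_{\bar p}-t_1\le C\log(2\bar p)$. For $p<72$ we have $|k_p|\le1/s_p\le C$, and we place these indices in every net. Group the other indices by the value of $t_p$ to within $\epsilon^2$ and of $u_p$ to within $\epsilon$, and choose one index from each group. This proves \ref{D2} with $\nu=4$, $d=3$ and $A=C\log(2\bar p)$.
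\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:boot}]
Regard the triples $(X_{2a-1},X_{2a},\varepsilon_a)$ and $(Y_{2b-1},Y_{2b},\varepsilon_b')$ as two new samples. Then $T_p^*$ is the statistic \eqref{eq:T} for the kernel $h_p^*$, which has mean zero. The coefficients in $h_p^*$ sum to zero, so $h_p$ may be replaced there by $h_{p,0}$. The first projections of $h_p^*$ are
$$c_1\varepsilon_a\{f_p(X_{2a})-f_p(X_{2a-1})\}/\sqrt2\qquad\text{and}\qquad c_2\varepsilon_b'\{g_p(Y_{2b})-g_p(Y_{2b-1})\}/\sqrt2 .$$
By the choice of $c_1$ and $c_2$, the Gaussian family for the new samples has the same law as $(G_p)$. In particular, $s_p$ is unchanged.

The analogue for the new samples of a combination $k$ is a sum of sixteen copies of $k$, each multiplied by an independent factor with bounded $L_\nu$ norm. Its $L_\nu$ norm is therefore at most $C\|k\|_\nu$, and \ref{D2} holds with the same nets.

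We now repeat the proof of Theorem \ref{thm:main}. The chaining errors and the remainder are bounded in unconditional expectation, so their contribution to $\E\W^*$ is at most $Cn^{-\kappa}$. The quadratic part has the form $U^*$ of Theorem \ref{thm:quad}, and that theorem completes the bound on each finite $\mathcal F$. Monotone convergence extends it to $\cP$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
\textbf{(a)} Fix $\kappa$ for which Theorem \ref{thm:main} and Lemma \ref{lem:boot} hold. Let $\mathcal E$ be the event that the distance $\W^*$ in the lemma is at most $n^{-\kappa/2}$. Then $\P(\mathcal E^c)\le Cn^{-\kappa/2}$.

Work on $\mathcal E$, conditionally on the data, with an optimal coupling. Each $T_p^*/s_p$ is a Gaussian polynomial of degree two with bounded $L_1$ norm, and hence with bounded $L_4$ norm. We apply $\|V\|_2\le\|V\|_1^{1/3}\|V\|_4^{2/3}$ to $V=T_p^*/s_p-\zeta_p$. Since $\|\zeta_p\|_2=1$, this gives
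$$\max_{p\in\cP}|\hat s_p/s_p-1|\le Cn^{-\kappa/6}\quad\text{on }\mathcal E .$$
Put $M=\max_p\zeta_p$ and $M^*=\max_pT_p^*/\hat s_p$. By \eqref{eq:supzeta}, we have $\W^*(M^*,M)\le Cn^{-\kappa/6}\log n$ on $\mathcal E$. The coupling of Theorem \ref{thm:main} likewise satisfies $\E[|\hat M-M|1_{\mathcal E}]\le Cn^{-\kappa/6}\log n$.

Put $r=n^{-\kappa/13}$, and let $n$ be large. By Markov's inequality, $\P(|\hat M-M|>r)\le r$, and on $\mathcal E$ the same holds conditionally for $M^*$. Also $\P(\mathcal E^c)\le r$ and $2r<\epsilon_n$. Define the nonrandom numbers
$$c_+=\inf\{x:\P(M>x)\le\alpha+r\},\qquad c_-=\sup\{x:\P(M\ge x)\ge\alpha-r\}.$$
The definition of $\hat c$ shows that $c_+-r\le\hat c\le c_-+r$ on $\mathcal E$. Therefore
\begin{align*}
\P(\hat M>\hat c+\epsilon_n)&\le\P(\hat M>c_++r)+r\le\P(M>c_+)+2r\le\alpha+3r,\\
\P(\hat M>\hat c-\epsilon_n)&\ge\P(\hat M\ge c_--r)-r\ge\P(M\ge c_-)-2r\ge\alpha-3r .
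\end{align*}
The last assertion follows because $T_{n,p}=T_{n,p,0}$ whenever $\delta_p=0$.

\textbf{(b)} Let $p$ attain the maximum, and put $L=n\|\delta_p\|^2/s_p$. We have
$$T_{n,p}=T_{n,p,0}+\frac{2(n_1-1)(n_2-1)}{nn_1n_2}\sum_{i,j}\delta_p^\top h_{p,0}(X_i,Y_j)+\frac{(n_1-1)(n_2-1)}n\|\delta_p\|^2 .$$
Since $\|\Var\,h_p(X_1,Y_1)\|_F=s_p\|k_p\|_2\le Ks_p$, the middle term has variance at most $Cn\|\delta_p\|^2s_p$. Together with \eqref{eq:basic}, this gives $T_{n,p}/s_p\ge cL-O_\P(1+\sqrt L)$. On $\mathcal E$, we have $\hat s_p\le2s_p$, and $\hat c\le C\log(2A)$ by \eqref{eq:supzeta} and Markov's inequality. The claim follows from $L/\log(2A)\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $\xi_1,\xi_2,\dots$ be centered and orthonormal random variables. Divide the coordinates into consecutive blocks $I_j$ of size $2^j$, and let all coordinates in $I_j$ equal $\xi_j$. For an interval $I$, put $b_j=|I\cap I_j|$. Then $\|\Sigma_I\|_F^2=\sum_jb_j^2$.

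We check \ref{D3}. If $I$ meets three or more blocks, then it contains the last but one of them, and the block sizes double. Hence $\sum_jb_j\le3\max_jb_j$ for every $I$. By Minkowski's inequality, \ref{D3} holds with $K_0=12\sup_j\|\xi_j\|_\nu^2$.

Let $V_j$ be the one-dimensional statistic computed from $\xi_j$, and let $p_j=\max I_j$. Then
$$T_{n,p_j,0}=\sum_{l\le j}2^lV_l,\qquad s_{p_j}\zeta_{p_j}=\sum_{l\le j}2^l(z_l^2-1),$$
where the $z_l$ are independent standard normal variables. Also $s_{p_j}^2\le(8/3)4^j$. Taking differences, we see that under any coupling
\begin{equation}\label{eq:lower}
|V_j-(z_j^2-1)|\le3\max_{p\le p_j}|T_{n,p,0}/s_p-\zeta_p| .
\end{equation}

\textbf{(a)} First let $\theta>1$. Choose $N$ with $N+1$ a power of two and $n^\theta/2<N+1\le n^\theta$. Let $\xi_1,\dots,\xi_N$ be the nonconstant Walsh functions on a uniform probability space with $N+1$ points. Put $\bar p=p_N$, so that $\log\bar p\le n^\theta$. The vector $(V_1,\dots,V_N)$ takes at most $(N+1)^n$ values. Fix $x>0$, and put $\varrho=\sup_y\P(|z_1^2-y|\le3x)<1$. By \eqref{eq:lower} and a union bound over these values, every coupling satisfies
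$$\P\Big(\max_{p\le\bar p}|T_{n,p,0}/s_p-\zeta_p|\le x\Big)\le(N+1)^n\varrho^N\longrightarrow0 .$$

In the remaining case, $\theta>\nu/2-1$. Choose $\nu'>\nu$ with $\theta>\nu'/2-1$. Let the $\xi_j$ be i.i.d.\ and symmetric, with $\P(|\xi_j|>x)=(x_0/x)^{\nu'}$ for $x\ge x_0$, where $x_0$ is chosen to give unit variance. The $V_j$ are then i.i.d. Each has the form $\sum_{i\ne i'}a_{ii'}\eta_i\eta_{i'}$, where $\eta_1,\dots,\eta_n$ are independent copies of $\xi_1$ and $1/(4n)\le a_{ii'}\le1/n$.

Given the $|\eta_i|$, this is a Rademacher polynomial of degree two with variance at least $c\max_i\eta_i^2/n$. Hypercontractivity and the Paley--Zygmund inequality show that, for $t\ge1$,
\begin{equation}\label{eq:heavy}
\P(|V_j|>t)\ge c\,\P\Big(\max_i|\eta_i|>Ct\sqrt n\Big)\ge c\,n^{1-\nu'/2}t^{-\nu'} .
\end{equation}
Take $N=\lfloor n^\theta\rfloor-1$ and $\bar p=p_N$. Take $t=n^b$, where $b>0$ and $b\nu'<\theta+1-\nu'/2$. By \eqref{eq:heavy}, $\max_{j\le N}|V_j|>n^b$ with probability tending to one. On the other hand, $\max_{j\le N}z_j^2=O_\P(\log n)$. The claim follows from \eqref{eq:lower}.

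\textbf{(b)} Use the last model with $\nu<\nu'<1/\gamma$. The weight is nondecreasing in $p$, and it is at most $Cj^\gamma$ at $p_j$. For fixed $n$, \eqref{eq:heavy} and the Borel--Cantelli lemmas give $\sup_j|V_j|/j^\gamma=\infty$ and $\sup_jz_j^2/j^\gamma<\infty$ almost surely. We conclude by \eqref{eq:lower}.
\end{proof}

\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs of the results of Section 2}

\begin{proof}[Proof of Lemma \ref{lem:max}]
Symmetrize in each of the $r$ arguments. At the cost of a factor $2^r$, this multiplies $k_{j,\mathbf i}$ by a product $e_{\mathbf i}=e^{(1)}_{i_1}\cdots e^{(r)}_{i_r}$ of independent random signs. Put $q=\max\{\nu,\log(2N)\}$, and condition on the $\xi$'s. Hypercontractivity gives
$$\Big(\E_e\Big|\sum_{\mathbf i}e_{\mathbf i}k_{j,\mathbf i}\Big|^q\Big)^{1/q}\le q^{r/2}\Big(\sum_{\mathbf i}|k_{j,\mathbf i}|^2\Big)^{1/2}.$$
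In the $L_\nu(\mu)$-valued case, we apply it pointwise and use Minkowski's inequality twice, which is allowed because $2\le\nu\le q$. Since $N^{1/q}\le e$, the left side of the lemma is at most
\begin{equation}\label{eq:sq}
C\log^{r/2}(2N)\,\Big\|\max_j\sum_{\mathbf i}|k_{j,\mathbf i}|^2\Big\|_{\nu/2}^{1/2}.
\end{equation}
The same argument with $r=1$ shows that, for independent vectors $\eta_i\in\R^N$ and fixed $s\ge1$,
\begin{equation}\label{eq:nem}
\Big\|\max_j\Big|\sum_i(\eta_{ij}-\E\eta_{ij})\Big|\Big\|_s\le C\sqrt{\log(2N)}\,\Big\|\max_j\Big(\sum_i\eta_{ij}^2\Big)^{1/2}\Big\|_s .
\end{equation}

Partition $\{1,\dots,m\}^r$ into the $m^{r-1}$ cyclic diagonals $\{(i,i+b_2,\dots,i+b_r):i\le m\}$, with addition modulo $m$. Along one diagonal, the variables $\eta_{ij}=|k_{j,\mathbf i}|^2$ are independent in $i$. Put
$$x=\Big\|\max_j\sum_i\eta_{ij}\Big\|_{\nu/2},\qquad y=\Big\|\max_{i,j}\eta_{ij}\Big\|_{\nu/2}\le(mN)^{2/\nu}a^2 .$$
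By \eqref{eq:nem} and the Cauchy--Schwarz inequality, $x\le ma^2+C\{xy\log(2N)\}^{1/2}$. Hence $x\le2ma^2+Cy\log(2N)$. Summing over the diagonals and substituting in \eqref{eq:sq} proves the lemma, since $(r+1)/2\le3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
\textbf{A matrix inequality.} Let $\Pi_i$ be independent random $N\times N$ matrices with $0\preceq\Pi_i\preceq I$. Put $V=\sum_i\Pi_i$ and $\bar V=\E V$. By Corollary 3.3 (applied once for each summand) and Lemma 5.8 of Tropp \cite{Tropp},
$$\E\,\tr\exp\{\lambda V-(e^\lambda-1)\bar V\}\le N\qquad\text{for all real }\lambda .$$
By Jensen's inequality, the positive part of the largest eigenvalue of the exponent has mean at most $\log(N+1)$. Let $a\ge0$ be the least number such that
\begin{equation}\label{eq:sandwich}
-\rho\bar V-aI\preceq V-\bar V\preceq\rho\bar V+aI .
\end{equation}
Take $\lambda=\pm\rho$, and note that $e^\rho-1\le\rho(1+\rho)$ and $1-e^{-\rho}\ge\rho(1-\rho)$. We obtain
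\begin{equation}\label{eq:Ea}
\E a\le2\rho^{-1}\log(2N).
\end{equation}

\textbf{The multiplier sum.} Given the data, $S^*\sim\cN(0,\hat\Sigma)$, where $\hat\Sigma=\sum_i\xi_i\xi_i^\top$. Apply \eqref{eq:sandwich} to $\Pi_i=\xi_i\xi_i^\top/\rho^2$, and put $a'=\rho^2a$. Then $\E a'\le2\rho\log(2N)$ and
$$0\preceq\hat\Sigma+a'I-(1-\rho)\Sigma\preceq2\rho\Sigma+2a'I .$$
So we can pass from $\cN(0,\hat\Sigma)$ to $\cN(0,\Sigma)$, through $\cN(0,\hat\Sigma+a'I)$ and $\cN(0,(1-\rho)\Sigma)$, by adding or removing three Gaussian vectors. Their coordinates have variance at most $2(\rho+a')$. Hence $\W^*(S^*,G)\le C\{(\rho+a')\log(2N)\}^{1/2}$. Taking expectations gives the required bound.

\textbf{Embedding.} We may assume that each $\xi_i$ has finite support. Indeed, conditional expectations on fine finite partitions satisfy the hypotheses and converge in $L_2$. We use an embedding with projections as diffusion coefficients, as in \cite{Eldan,EMZ}. For finite support, it has the following direct construction.

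The centered laws on a finite set form a polytope, and its extreme points have affinely independent supports. Write the law of $\xi_i$ as a mixture of these extreme points, and select one of them at time zero. Run a Brownian motion from the origin inside the simplex spanned by its support. Whenever the motion reaches a lower-dimensional face, continue with a Brownian motion inside that face. Stop at the time $\sigma_i$ when a vertex is reached.

This defines a bounded martingale $M_i(t)=\int_0^t\Pi_i(u)\,d\beta_i(u)$, where $\beta_i$ is a Brownian motion and $\Pi_i(t)$ is an orthogonal projection. The projection is nonzero exactly for $t<\sigma_i$. By uniqueness of barycentric coordinates, $M_i(\infty)$ has the law of $\xi_i$. We carry out the construction independently for each $i$.

The process $\|M_i(t)\|^2-\int_0^t\tr\,\Pi_i(u)\,du$ is a martingale, and $\|M_i\|\le\rho$. Thus, given the past up to any time $t$, the remaining time $(\sigma_i-t)_+$ has mean at most $\rho^2$. Repeated use of Markov's inequality gives
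\begin{equation}\label{eq:time}
\P(\sigma_i>2l\rho^2)\le2^{-l},\qquad l=0,1,2,\dots
\end{equation}

\textbf{Coupling.} Put $M=\sum_iM_i$, $V_t=\sum_i\Pi_i(t)$ and $\bar V_t=\E V_t$. Then $M(\infty)$ has the law of $S$. Moreover $d\langle M\rangle_t=V_t\,dt$ and $\int_0^\infty\bar V_t\,dt=\Sigma$. Define $a_t$ by \eqref{eq:sandwich} at time $t$. It is at most the operator norm of $V_t-\bar V_t$, so $\E a_t\le2\sum_i\P(\sigma_i>t)$. We use \eqref{eq:Ea} up to time $2\rho^2\lceil\log_2(2m)\rceil$, and \eqref{eq:time} afterwards. This gives
\begin{equation}\label{eq:inta}
\E\int_0^\infty a_t\,dt\le C\rho\log(2m)\log(2N).
\end{equation}
Put $\tilde V_t=V_t+a_tI$ and $L_t=(1-\rho)\bar V_t$, so that $0\preceq L_t\preceq\tilde V_t$. Let $\beta'$ and $\beta''$ be further independent Brownian motions, and let $^+$ denote the pseudo-inverse. Define
$$\tilde M=M+\int\sqrt{a_t}\,d\beta',\qquad \Gamma=\int L_t\tilde V_t^+\,d\tilde M+\int(L_t-L_t\tilde V_t^+L_t)^{1/2}\,d\beta'' .$$
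The range of $L_t$ lies in that of $\tilde V_t$. Hence $d\langle\Gamma\rangle_t=d\langle\tilde M,\Gamma\rangle_t=L_t\,dt$. Since $L_t$ is nonrandom, $\Gamma(\infty)\sim\cN(0,(1-\rho)\Sigma)$. Furthermore, $\tilde M-\Gamma$ has quadratic variation density
$$\tilde V_t-L_t\preceq2\rho\bar V_t+2a_tI .$$
Thus every coordinate of $\tilde M-\Gamma$ and of $\tilde M-M$ has total quadratic variation at most $2\rho+2\int_0^\infty a_t\,dt$.

For continuous square integrable martingales $Y_1,\dots,Y_N$ starting at zero, exponential supermartingales and Jensen's inequality give
$$\E\max_j\{\lambda|Y_j(\infty)|-\lambda^2\langle Y_j\rangle_\infty/2\}\le\log(2N),\qquad \lambda>0 .$$
Optimizing over $\lambda$ yields $\E\max_j|Y_j(\infty)|\le\{2\log(2N)\,\E\max_j\langle Y_j\rangle_\infty\}^{1/2}$. Together with \eqref{eq:inta}, this shows that
$$\E\max_j|M_j(\infty)-\Gamma_j(\infty)|\le C\rho^{1/2}\log^{3/2}(2mN),$$
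where $j$ indexes the coordinates. Adding an independent $\cN(0,\rho\Sigma)$ vector to $\Gamma(\infty)$ produces $G$. The extra cost is at most $C\{\rho\log(2N)\}^{1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:linear}]
Put $b=(1-\theta)/4$. Choose $\mu\in(2,\nu)$ with $\mu/2-1\ge\theta$. Let $\xi'_{ij}$ be the centered version of $\xi_{ij}1\{|\xi_{ij}|\le m^{b-1/2}\}$, and put $\xi''_{ij}=\xi_{ij}-\xi'_{ij}$. Then
$$\|\xi_i'\|\le2\sqrt N\,m^{b-1/2}\le2m^{-b},\qquad \sum_i\E\xi_{ij}'^{\,2}\le1,\qquad \|\xi''_{ij}\|_\mu\le2m^{-1/2-b(\nu-\mu)/\mu}.$$
Theorem \ref{thm:bounded} applies to the $\xi_i'$. By Lemma \ref{lem:max} with $r=1$ and exponent $\mu$, the expected maximum norms of $\sum_i\xi_i''$ and $\sum_i\varepsilon_i\xi_i''$ are at most $Cm^{-b(\nu-\mu)/\mu}\log^3m$.

Finally, write $G=G'+G''$, where $(G',G'')$ is centered Gaussian with the covariance of $(\sum_i\xi_i',\sum_i\xi_i'')$. The coordinates of $G''$ have standard deviation at most $2m^{-b(\nu-\mu)/\mu}$, so $G''$ obeys the same bound. The triangle inequality completes the proof.
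\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quad}]
Fix $\theta_1\in(\theta,\theta_\nu)$, and let $\kappa_1$ be the exponent in Corollary \ref{cor:linear} for $\theta_1$. Put $B=\lceil n^{b_0}\rceil$ and $m=\lfloor n/B\rfloor$. Here $b_0>0$ is so small that $b_0\le\kappa_1/2$ and, for large $n$, $m\ge\sqrt n$ and $N\le m^{\theta_1}$. Divide the indices into blocks $I_1,\dots,I_B$ of size $m$ or $m+1$.

Let $\tilde Z_i$ be independent centered Gaussian vectors with the covariances of the $Z_i$, independent of everything else. For each fixed $u$,
$$\|u^\top\tilde Z_{i,j}\|_\nu\le C\|u^\top Z_{i,j}\|_\nu,\qquad \|u^\top\varepsilon_iZ_{i,j}\|_\nu\le C\|u^\top Z_{i,j}\|_\nu .$$
So the moment hypothesis, with $C/n$ in place of $1/n$, survives when either factor is replaced by its Gaussian or multiplier version.

Put $S_{b,j}=\sum_{i\in I_b}Z_{i,j}$ and $\tilde S_{b,j}=\sum_{i\in I_b}\tilde Z_{i,j}$. For $0\le b\le B$, define $H_b\in\R^N$ by
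$$H_{b,j}=\sum_{l\ne l'}F_{l,j}^\top F_{l',j},\qquad\text{where } F_{l,j}=S_{l,j}\text{ for }l\le b\text{ and }F_{l,j}=\tilde S_{l,j}\text{ for }l>b .$$

\textbf{The two ends.} We have $U_j-H_{B,j}=\sum_b\eta_{bj}$, where $\eta_{bj}=\sum_{i\ne i'\in I_b}Z_{i,j}^\top Z_{i',j}$. These terms are centered and independent in $b$. Since $N\le m^{\nu/2-1}$, Lemma \ref{lem:max} and \eqref{eq:split} give $\|\max_j|\eta_{bj}|\|_2\le CB^{-1}\log^3n$. Then \eqref{eq:nem} with $s=2$ gives
$$\E\max_j|U_j-H_{B,j}|\le CB^{-1/2}\log^4n .$$
At the other end, take $G_j=\sum_b\tilde S_{b,j}$. Then $Q_j-H_{0,j}=\sum_b(\|\tilde S_{b,j}\|^2-\E\|\tilde S_{b,j}\|^2)$. Its variance is
$$2\sum_b\|\Var(S_{b,j})\|_F^2=2\sum_b\sum_{i,i'\in I_b}\E(Z_{i,j}^\top Z'_{i',j})^2\le C/B .$$
By \eqref{eq:chaosmax}, $\E\max_j|Q_j-H_{0,j}|\le CB^{-1/2}\log n$.

\textbf{Replacing one block.} Let $W_j=\sum_{l<b}S_{l,j}+\sum_{l>b}\tilde S_{l,j}$. We can write
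$$H_{b,j}=J_j+2S_{b,j}^\top W_j,\qquad H_{b-1,j}=J_j+2\tilde S_{b,j}^\top W_j,$$
where $(J,W)$ is independent of the variables in block $b$. Define
$$\phi_j(u)=\sqrt n\max_i\|u^\top Z_{i,j}\|_\nu,\qquad v=\max_j\phi_j(W_j).$$
Given $(J,W)$, the vectors $(2Z_{i,j}^\top W_j)_{j\le N}$, $i\in I_b$, are independent and centered. Their coordinates have $L_\nu$ norm at most $2v/\sqrt n$. Their sum has the same covariance as the Gaussian vector $(2\tilde S_{b,j}^\top W_j)_{j\le N}$. We apply Corollary \ref{cor:linear} conditionally, after rescaling, and then average using the Lipschitz form of $\W$. This gives
\begin{equation}\label{eq:step}
\W(H_b,H_{b-1})\le CB^{-1/2}m^{-\kappa_1}\,\E v .
\end{equation}

It remains to bound $\E v$. For each of the two possible laws of $Z_i$, the map $u\mapsto\sqrt n\,u^\top Z_{i,j}$ is linear with values in an $L_\nu$ space, and $\phi_j(u)$ is the larger of the two norms. The vector $W_j$ is a sum of at most $n$ independent centered terms. For each term, $\phi_j$ has $L_\nu$ norm at most $C/\sqrt n$, by the moment hypothesis. The $L_\nu$-valued case of Lemma \ref{lem:max}, with $r=1$, gives $\E v\le C\log^3n$.

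Summing \eqref{eq:step} over the blocks and adding the two ends, we obtain
$$\W(U,Q)\le C\big(B^{-1/2}+B^{1/2}m^{-\kappa_1}\big)\log^4n\le Cn^{-\kappa}.$$

\textbf{The multiplier statistic.} Replace $Z_i$ by $\varepsilon_iZ_i$ in the definition of $S_{b,j}$. The bounds at the two ends and the bound on $\E v$ hold as before, in unconditional expectation. In the replacement step, compare the conditional laws of $H_b$ and $H_{b-1}$ given the data. Their distance is at most the conditional mean, over $(J,W)$, of the distance between two Gaussian laws. These are the law of $(2\sum_{i\in I_b}\varepsilon_iZ_{i,j}^\top W_j)_j$ given the data and $W$, and the law of $(2\tilde S_{b,j}^\top W_j)_j$ given $W$.

Since $W$ is independent of the data in block $b$, the multiplier part of Corollary \ref{cor:linear} bounds the expectation of this distance by the right side of \eqref{eq:step}. The law of $H_0$ does not depend on the data. Summing over the blocks gives $\E\W^*(U^*,Q)\le Cn^{-\kappa}$.
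\end{proof}

\end{document}
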